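# Sharp Summability of Continuous Traffic Congestion Equilibria in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Wardrop equilibria in a bounded convex planar domain, for an arbitrary prescribed transport plan and a congestion law $\xi_0(x)+a(x)i^\alpha$ with $\alpha>0$ and Hölder coefficients. An equilibrium exists if and only if an explicit potential of the plan belongs to $L^{1+\alpha}$. Suppose that the domain is a rectangle or is of class $C^{1,\kappa}$, and that $1+\alpha\le s<\infty$. We prove that the equilibrium traffic is in $L^s$ if and only if the potential is, and that its norm is, up to constants, the smallest that any routing can achieve. The traffic is locally bounded wherever the marginals of the plan are in some $L^s$, $s>2$. Examples with $\alpha=1$ show that near optimality can fail in $L^\infty$ and that the traffic need not be continuous.

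**Keywords:** traffic congestion, Wardrop equilibria, multicommodity flows, Calderón–Zygmund estimates, kinetic equation.

**AMS subject classifications:** 49N60, 49Q22, 90B20.

## 1 Introduction

Travellers who choose their fastest routes slow each other down. Wardrop [20] described the resulting equilibrium on a network, and Beckmann, McGuire and Winsten [3] showed that it minimizes a convex functional. Carlier, Jimenez and Santambrogio [9] extended both ideas to a continuum. Benmansour, Carlier, Peyré and Santambrogio [4] then computed these equilibria when the transport plan $\gamma$, which says who travels where, is prescribed.

For a travel cost growing like $i^\alpha$, the theory gives a traffic intensity $i\in L^q$, $q=1+\alpha$, provided that some routing of $\gamma$ has its intensity in $L^q$. Two questions remain. The first, raised in [4, Section 3.1] and answered there for discrete plans, is to recognize the plans which satisfy this condition. The second is whether selfish behaviour can create concentrations of traffic that the demand does not force.

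Much is known when only the marginals of $\gamma$ are prescribed. All travellers through a point then have the same direction, and the problem reduces to a scalar elliptic equation. Existence is characterized in [7], boundedness is proved in [6] and continuity in [18, 10]. For pure powers one obtains the $p$-Laplace equation, which has a Calderón–Zygmund theory [15, 8]. When the plan is prescribed, infinitely many streams may cross at each point and this reduction is lost. We know of no published estimate beyond $L^q$ in that case. Crossing geodesics are also the main difficulty in the related minimal area problem [12, 19].

We answer both questions in the plane, for the laws $\xi_0(x)+a(x)i^\alpha$ with Hölder coefficients and any $\alpha>0$. The main result is that, in a rectangle or a convex $C^{1,\kappa}$ domain, the equilibrium $Q$ satisfies
$$\|i_Q\|_{L^s}\le C_s\big(1+\|i_{\tilde Q}\|_{L^s}\big),\qquad q\le s<\infty,$$
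for **every** routing $\tilde Q$ of the same plan, with $C_s$ independent of the plan. The best right-hand side is given, up to constants, by an explicit potential of $\gamma$.

No such estimate holds on networks. Join two nodes by one edge and by $k$ chains of about $k^\alpha$ edges, each edge having cost $i^\alpha$. The equilibrium puts about half of a unit demand on the single edge, whereas using only the chains gives an $\ell^s$ norm of order $k^{q/s-1}$.

The heart of the proof is an $L^\infty$ estimate away from sources and destinations. Used routes are minimizing, so the second variation of length is nonnegative in the directions where there is traffic. We show that a version of this inequality holds in all directions, used or not. The averaging over directions goes back to Hopf [14], and the identity behind it is related to Benney's conservation laws [5] and to the commutator formula of Pestov and Uhlmann [16]. For nonlinear congestion an error term of critical size appears. Its main part is a Jacobian, which Wente's inequality [21] controls.

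The model and the results are presented in section 2. The first and second variations are computed in section 3 and extended to all directions in section 4. The main results are proved in section 5, and examples are given in section 6.

## 2 The model

### 2.1 Notations and definitions

Let $\Omega\subset\mathbb R^2$ be open, bounded and convex. Let $\gamma$ be a finite positive measure on $\overline\Omega\times\overline\Omega$, and $\mu$ the sum of its marginals. A *strategy* with plan $\gamma$ is a measure $Q$ on Lipschitz paths $\sigma:[0,1]\to\overline\Omega$ under which $(\sigma(0),\sigma(1))$ has distribution $\gamma$. Its *traffic intensity* is defined by
$$\int u\,di_Q=\int\Big(\int_\sigma u\,dl\Big)dQ(\sigma),$$
where $dl$ is arclength. The strategies with $i_Q\in L^s$ form the set $\mathcal Q^s(\gamma)$.

We write $[u]_B$ for the mean of $u$ on a disc $B$, $kB$ for the concentric dilate, and $Mu$ for the Hardy–Littlewood maximal function. Once a centre is fixed, $B^t$ is the disc of radius $e^{-t}$ and $[u]_t:=[u]_{B^t}$.

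The congestion law is
$$g(x,i)=\xi_0(x)+a(x)i^\alpha,\qquad \xi_0,a\in C^{0,\kappa}(\overline\Omega),\quad \xi_0\ge0,\quad \min a>0,\tag{2.1}$$
with $\alpha>0$ and $0<\kappa<1$. Set $q=1+\alpha$ and $H(x,i)=\int_0^ig(x,\cdot)$.

**Definition 2.1.** *An equilibrium is a minimizer of $\int_\Omega H(x,i_Q)\,dx$ among the strategies of finite cost with plan $\gamma$. Its metric is $\xi=g(x,i_Q)$.*

For $\alpha<1$ this is equivalent to Wardrop's condition [4, Theorem 3.5]. For every $\alpha$, by convexity, it is equivalent to
$$\int\xi\,(i_{\tilde Q}-i_Q)\ge0\quad\text{for all }\tilde Q\text{ of finite cost with plan }\gamma.\tag{2.2}$$

A minimizer exists as soon as one strategy has finite cost, by the argument of [9]: a minimizing sequence, parametrized at constant speed, is tight, and the intensity of its limit is at most the weak limit of the intensities. We also call equilibria the minimizers of the auxiliary problems in section 5, where $g$ is changed on a disc or a fixed background traffic is added. Existence and (2.2) hold for them for the same reasons.

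### 2.2 Existence of equilibria

Define the potential
$$I_\gamma(z)=\int\left(\frac{\mathbf 1_{\{|z-x|<|x-y|\}}}{|z-x|}+\frac{\mathbf 1_{\{|z-y|<|x-y|\}}}{|z-y|}\right)d\gamma(x,y).$$

**Theorem 2.2.** *For $1<s<\infty$ there is $C=C(\Omega,s)$ such that*
$$C^{-1}\|I_\gamma\|_{L^s(\Omega)}\le\inf_{Q\in\mathcal Q^s(\gamma)}\|i_Q\|_{L^s}\le C\|I_\gamma\|_{L^s(\Omega)}.$$
*In particular, an equilibrium exists if and only if $I_\gamma\in L^q(\Omega)$.*

*Proof.* If $E\subset B(x,\rho)$, polar coordinates show that the segment from $x$ to a uniform point of $E$ has intensity at most
$$\frac{\rho^2}{2|E|\,|z-x|}.\tag{2.3}$$
Join $x$ to $y$ by a broken line through a uniform point of $\Omega\cap B(x,|x-y|)$. This convex set has area at least $c|x-y|^2$, so the resulting strategy satisfies $i_Q\le CI_\gamma$.

For the converse we use the dyadic estimate of [13]. Let $u\ge0$ and $r_k=2^{-k}|x-y|$. A path $\sigma$ from $x$ to $y$ has length at least $r_k/2$ in $B(x,r_k)\setminus B(x,r_{k+1})$, where $Mu\ge c[u]_{B(x,r_k)}$. Hence
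$$\int_{B(x,r_0)}\frac{u(z)}{|z-x|}dz\le C\sum_kr_k[u]_{B(x,r_k)}\le C\int_\sigma Mu\,dl.$$
The same holds at $y$. Integrating gives $\int uI_\gamma\le C\int (Mu)\,i_Q$, and the maximal theorem concludes the proof. □

### 2.3 Main results

We call $\Omega$ *regular* if it is a rectangle or has a $C^{1,\kappa}$ boundary.

**Theorem 2.3.** *Let $\Omega$ be regular, $g$ be given by (2.1), and $q\le s<\infty$. There is $C=C(\Omega,g,s)$ such that, for every plan $\gamma$, every equilibrium $Q$ and every $\tilde Q\in\mathcal Q^s(\gamma)$,*
$$\|i_Q\|_{L^s}\le C\big(1+\|i_{\tilde Q}\|_{L^s}\big).$$
*If $\xi_0=0$, the term $1$ can be omitted. Consequently $i_Q\in L^s$ if and only if $I_\gamma\in L^s$.*

**Theorem 2.4.** *Let $Q$ be an equilibrium for (2.1). Assume that*
$$\mu(B(x,r))\le Kr^{1+\kappa}\tag{2.4}$$
*for all discs in an open set $U\subset\Omega$. Then $i_Q$ is locally bounded in $U$ and has an upper semicontinuous representative there. If $\Omega$ is regular and (2.4) holds for all discs of the plane, then $\|i_Q\|_{L^\infty}\le C(\Omega,g,K,\kappa)$.*

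Condition (2.4) holds, after decreasing $\kappa$, when $\mu\in L^s$ for some $s>2$.

## 3 Variations of an equilibrium

We say that $Q$ is a *$G$-equilibrium in a disc $B$* if $\mu(B)=0$ and $Q$ is an equilibrium for a law equal to $G(i)$ in $B$. Two kinds of laws will occur:

- *power laws* $G(i)=\xi_0+ai^\alpha$ with constant coefficients, for which we put $\zeta=i^{q/2}$;
- *model laws*, which are smooth, with $G'>0$ and $G(i)/i$ constant near $0$ and near $\infty$, for which we put $\zeta=i$.

Here $i=i_Q$. Parametrize paths by arclength and write $\sigma'=e=(\cos\theta,\sin\theta)$, $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$. The distribution of directions at $x$ is the measure $f_x$ on $\mathbb T$, of mass $i(x)$, defined by
$$\int\!\!\int u\,df_x\,dx=\int\!\!\int_\sigma u(\sigma,\theta)\,dl\,dQ.$$
Reversing paths affects neither intensity nor optimality. In sections 3 and 4 we may therefore assume that $f_x$ is $\pi$-periodic.

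### 3.1 A Sobolev estimate

**Lemma 3.1.** *Let $Q$ be a $G$-equilibrium in $B$, with $G$ of either kind. If $\eta$ is Lipschitz, compactly supported in $B$ and equal to $1$ on a disc $B'$, then*
$$\int_{B'}|\nabla\zeta|^2\le C\int iG(i)|\nabla\eta|^2.$$

*Proof.* We may take $\eta$ smooth. Move all paths by $T_h=\mathrm{id}+h\eta\nu$, where $|\nu|=1$. The new intensity $i_h$ satisfies
$$i_h\circ T_h=(\det DT_h)^{-1}\int|DT_he|\,df_x.$$
The second derivative in $h$ of $H(i_h\circ T_h)\det DT_h$ is thus bounded by $CiG(i)|\nabla\eta|^2$. So the sum of the cost increments for $h$ and $-h$ is at most $Ch^2\int iG(i)|\nabla\eta|^2$.

On the other hand, $H(i_h)-H(i)-G(i)(i_h-i)\ge c|\zeta_h-\zeta|^2$. By (2.2), each increment is at least $c\int|\zeta_{\pm h}-\zeta|^2$. On compact subsets of $B'$ we have $\zeta_h=\zeta(\cdot-h\nu)$ for small $h$, and the result follows. □

Taking $\eta$ piecewise affine in $t=\log(1/|x|)$, we get for $L\geq2$:
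$$[iG(i)]_t\le C\ \text{ on }[T,T+L]\quad\Longrightarrow\quad\int_{B^{T+L}}|\nabla\zeta|^2\le C'/L.\tag{3.1}$$
We also recall the standard planar estimate
$$\big[\,|v-[v]_{t'}|^2\big]_t\le C(1+|t-t'|)\int_{B^T}|\nabla v|^2,\qquad t,t'\ge T.\tag{3.2}$$

### 3.2 The kinetic equation

From here to the end of section 4, $Q$ is a $G$-equilibrium in $B$ for a model law. Then $\xi=G(i)\in H^1_{loc}(B)$. On $\{\xi>0\}$, where all integrals are taken, put
$$w=\log\xi,\qquad\nabla w=\nabla\xi/\xi,\qquad F_x=f_x/\xi,\qquad i=\xi\,m(w).$$
The smooth functions $m$ and $m+m'=1/G'$ are bounded above and below by positive constants, and $m'$ has compact support. Constants depend only on these bounds, this support and $\|m\|_{C^3}$.

For $u(x,\theta)$ write $u_e=e\cdot\nabla u$ and $u_\perp=e^\perp\cdot\nabla u$, where $e^\perp=\partial_\theta e$. Define
$$Xu=u_e+w_\perp u_\theta,\qquad Yu=u_\perp-w_eu_\theta.$$

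We perturb paths at random, as Ambrosio and Figalli [2] do for generalized Euler flows. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathbf i$. Let $Z$ be a complex random variable with smooth compactly supported density. Let $V$ be a bounded field along the paths, absolutely continuous on each of them and vanishing when the path is outside a compact subset of $B$. Assume that $|V'|\le b(\sigma)/\xi(\sigma)$ with $b\in L^2(B)$.

For small $\varepsilon$, the intensity $\tilde i$ of the paths $\sigma+\varepsilon VZ$ satisfies $\int u\tilde i\le C\int_B(Mu)(i+b)$ for $u\ge0$ supported in $B$. Hence $\tilde i\in L^2(B)$, and (2.2) gives
$$\int\!\!\int_\sigma\mathbb E\big[\xi(\sigma+\varepsilon VZ)\,|\sigma'+\varepsilon V'Z|-\xi(\sigma)\big]dl\,dQ\ge0.\tag{3.3}$$
To pass to the limit we use the $L^1$-differentiability of $\xi$ at almost every point, together with
$$\mathbb E|\xi(x+vZ)-\xi(x)|\le C|v|\,M|\nabla\xi|(x).\tag{3.4}$$
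Here and below $\nabla\xi$ is cut off outside a large compact subset of $B$.

**Lemma 3.2.** *Along $Q$-almost every path, inside $B$, $\xi$ is positive, $\theta$ is locally absolutely continuous, and $\theta'=w_\perp$. Hence*
$$e\cdot\nabla f+\partial_\theta(w_\perp f)=0\quad\text{in }\mathcal D'(B\times\mathbb T).\tag{3.5}$$
*The coefficients $f_n=\int e^{-\mathbf in\theta}df_x$ belong to $H^1_{loc}(B)$, and for every cutoff $\eta$,*
$$\|\nabla(\eta f_n)\|_2\le C(1+n^2)\big(\|\eta\nabla\xi\|_2+\|\xi\nabla\eta\|_2\big).\tag{3.6}$$

*Proof.* Take $\mathbb EZ=1$ and $V'$ bounded. Differentiating (3.3) for $\pm V$ gives
$$\int\!\!\int_\sigma(\nabla\xi\cdot V+\xi\sigma'\cdot V')\,dl\,dQ=0.$$
Since $V$ may be multiplied by any bounded function of $\sigma$, we obtain $(\xi\sigma')'=\nabla\xi$ along almost every path. Moreover $|\nabla w|$ is locally integrable along almost every path, because $|\nabla w|\,i\le C|\nabla\xi|$. By Gronwall's lemma $\xi\sigma'$ does not vanish, and its argument satisfies $\theta'=w_\perp$. Integrating the derivative of a test function along the paths gives (3.5).

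We now use Fourier modes as in [11]. The odd ones vanish, $f_0=i$, and (3.5) gives $|\partial f_n+\bar\partial f_{n+2}|\le C(|n|+1)|\nabla\xi|$. For compactly supported functions, $\|\nabla v\|_2=2\|\partial v\|_2=2\|\bar\partial v\|_2$. Since $|f_n|\le C\xi$ and $f_{-n}=\overline{f_n}$, (3.6) follows by induction. □

The following class makes our computations legitimate. Let $\mathcal A$ consist of the functions $u(x,\theta)$, $\pi$-periodic in $\theta$, such that for every $k$ the derivative $\partial_\theta^ku$ is bounded and $\xi u\in H^1_{loc}(B;H^k(\mathbb T))$. We set $\xi\nabla u=\nabla(\xi u)-u\nabla\xi$, which is locally in $L^2$.

This class is stable under products and smooth compositions, with the usual rules. Indeed $\xi\Phi(u)$ is a Lipschitz, $1$-homogeneous function of $(\xi,\xi u)$. It contains $m(w)$, $m'(w)$, $m''(w)$ and, by (3.6), the angular convolutions $k*F$ with smooth $\pi$-periodic kernels $k$. Since $i\in L^2(B)$, smooth approximation shows that each $u\in\mathcal A$ is locally absolutely continuous along almost every path, with derivative $Xu$.

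A function $\chi=\xi\eta u$ is called *admissible* if $\eta(x)\ge0$ is Lipschitz with compact support in $B$, $u\in\mathcal A$ and $\inf u>0$.

### 3.3 The second variation

**Lemma 3.3.** *For every admissible $\chi$,*
$$\int\nabla w\cdot\nabla\Big(\int\chi^2dF_x\Big)dx\le\int\!\!\int|X\chi|^2dF_x\,dx.$$

*Proof.* Write $\chi=\xi\varphi$. In (3.3), take $V=\varphi e$, and let $Z$ have a radial density $\rho$ and identity covariance. Then $V'=ve$ with $v=X\varphi+\mathbf i\varphi w_\perp$. Put
$$d_\varepsilon=\xi(x+\varepsilon\varphi eZ)-\xi(x),\qquad \ell_\varepsilon=|1+\varepsilon vZ|-1.$$
The integrand is $\mathbb E[d_\varepsilon+d_\varepsilon\ell_\varepsilon+\xi\ell_\varepsilon]$. After division by $\varepsilon^2$, the last two terms are dominated by $C(|v|M|\nabla\xi|+\xi|v|^2)$, which is integrable for $df_xdx$. Their limits are
$$\varphi\,\xi_eX\varphi-\xi\varphi^2w_\perp^2\qquad\text{and}\qquad\tfrac12\xi\big(|X\varphi|^2+\varphi^2w_\perp^2\big).$$

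For the first term, let $\tilde\rho$ be the compactly supported probability density with $\nabla\tilde\rho=-x\rho$. The rescaled kernels satisfy $\partial_r\rho_r=r\Delta\tilde\rho_r$. Hence
$$\varepsilon^{-2}\mathbb E d_\varepsilon=\int_0^1r\,(\operatorname{div}_x\Xi)(x,\varphi)\,dr,\qquad\Xi(x,\lambda)=\lambda^2(\nabla\xi*\tilde\rho_{r\varepsilon\lambda})(x).$$
For fixed $r\varepsilon$ the function $\Xi$ is Lipschitz, and $\int\Xi(x,\varphi)df_x$ is a compactly supported Sobolev field. Its divergence has integral zero, so
$$\int\!\!\int(\operatorname{div}_x\Xi)\,df_xdx=-\int\!\!\int\partial_\lambda\Xi\cdot\nabla\varphi\,df_xdx-\int\big(\nabla f_x,\Xi(x,\varphi)\big)dx.$$
The last pairing makes sense because $\nabla f\in L^2_{loc}(B;H^{-3}(\mathbb T))$ by (3.6).

For each $k$, the function $\lambda^{-2}(\lambda\partial_\lambda)^k\Xi$ is dominated by $C_kM|\nabla\xi|$ and tends to $2^k\nabla\xi$ at Lebesgue points. All $\theta$-derivatives of $\log\varphi$ are bounded where $\varphi>0$. Dominated convergence therefore gives
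$$\varepsilon^{-2}\int\!\!\int\mathbb Ed_\varepsilon\,df_xdx\ \longrightarrow\ -\frac12\int\nabla\xi\cdot\nabla\Big(\int\varphi^2df_x\Big)dx.$$
We have proved
$$\int\nabla\xi\cdot\nabla\Big(\int\varphi^2df_x\Big)\le\int\!\!\int\xi\big(|X\varphi|^2+2\varphi w_eX\varphi-\varphi^2w_\perp^2\big)df_xdx.$$
Adding $\int\!\!\int\xi\varphi^2|\nabla w|^2df_xdx$ to both sides gives the statement. □

## 4 An inequality in all directions

### 4.1 From used to unused directions

We want to replace $F_x$ in Lemma 3.3 by the uniform measure. Write $\langle\cdot\rangle$ for the mean over $\mathbb T$, and $\{u,v\}=u_ev_\perp-u_\perp v_e$ for the Jacobian in $x$. For $0<\delta<1/2$, let
$$\Pi(\psi)=\frac1{\sin^2\psi+\delta^2\cos^2\psi},\qquad\nabla_\delta u=(Xu,\delta Yu).$$
Define the following elements of $\mathcal A$:
$$P=\Pi*F,\quad D=(\Pi\cos^2)*F,\quad R=(\Pi\sin\cos)*F,\quad N=(2\delta^2\Pi^2\cos^2)*F,\quad J=P+m'.$$
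Direct computations on the kernels give
$$J=m+m'+(1-\delta^2)D\ge c,\qquad R_\theta=N-P,\qquad N=-\delta\,\partial_\delta J.\tag{4.1}$$

**Proposition 4.1.** *If $\delta$ is small enough, every admissible $\phi$ satisfies*
$$\int\langle\nabla w\cdot\nabla\phi^2\rangle\le\int\Big\langle\frac52|\nabla_\delta\phi|^2+C\Big(\delta+\frac N{J^2}\Big)\phi^2|\nabla w|^2-\frac{m''}{J^2}\phi^2\{w,R\}\Big\rangle.$$

*Proof.* *Step 1: a first order system.* Convolve (3.5) with a smooth kernel $k$ such that $k(\psi+\pi)=-k(\psi)$. Using $e(\theta-\psi)=\cos\psi\,e-\sin\psi\,e^\perp$ and its $\theta$-derivative, we find for $A_1=(k\cos)*F$ and $A_2=(k\sin)*F$ that
$$(\xi A_1)_e-(\xi A_2)_\perp+\partial_\theta(\xi_\perp A_1+\xi_eA_2)=0.$$
Since $\partial_\theta\xi_\perp=-\xi_e$ and $\partial_\theta\xi_e=\xi_\perp$, this reads $XA_1=YA_2$. The choices $k=\Pi\cos$ and $k=\Pi\sin$ give
$$YR=XD,\qquad XR=m'w_\perp-\delta^2YD.\tag{4.2}$$
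Put $z=J^{-1}\big(\nabla_\delta D+(m'w_e,0)\big)$ and $\tau=m''/J$. By (4.1),
$$\nabla_\delta\log J=z+(\tau w_e,0)+O\big(\delta|z|+\delta|\nabla w|\big).\tag{4.3}$$

*Step 2: two Jacobian identities.* By the definition of $X$ and $Y$,
$$X\Gamma\,YR-Y\Gamma\,XR=\{\Gamma,R\}+\Gamma_\theta\nabla w\cdot\nabla R-R_\theta\nabla w\cdot\nabla\Gamma.\tag{4.4}$$
For $\Gamma=w$, with (4.1) and (4.2), this becomes
$$|\nabla w|^2-z_1w_e=\frac NJ|\nabla w|^2+\delta z_2w_\perp-\frac1J\{w,R\}.\tag{4.5}$$

Next take $\Gamma=\chi^2$ with $\chi=\phi/\sqrt J$. Then $\{\Gamma,R\}=2\{\chi,\chi R\}$ has integral zero in $x$, because $\chi$ and $\chi R$ are in $H^1_0(B)$. Integrate (4.4), by parts in $\theta$ for the second term on the right. We get
$$\int\langle\nabla w\cdot\nabla((P-N)\Gamma)\rangle=\int\langle\nabla_\delta D\cdot\nabla_\delta\Gamma-m'w_\perp Y\Gamma\rangle.$$
Adding the identity $\nabla w\cdot\nabla(m'\Gamma)=m''|\nabla w|^2\Gamma+m'(w_eX\Gamma+w_\perp Y\Gamma)$ gives
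$$\int\langle\nabla w\cdot\nabla(\phi^2-N\chi^2)\rangle=\int\langle Jz\cdot\nabla_\delta\Gamma+m''|\nabla w|^2\Gamma\rangle.$$
Let $U=\nabla_\delta\phi$ and $V=\phi z$. Denote by $\mathcal E$ any term bounded by
$$C\delta|V|^2+C(\delta+N/J^2)\phi^2|\nabla w|^2.$$
By (4.3), the last integrand is $2U\cdot V-|V|^2+\tau\phi^2(|\nabla w|^2-z_1w_e)+\mathcal E$. By (4.5), therefore,
$$\int\langle\nabla w\cdot\nabla(\phi^2-N\chi^2)\rangle=\int\Big\langle2U\cdot V-|V|^2-\frac{m''}{J^2}\phi^2\{w,R\}+\mathcal E\Big\rangle.\tag{4.6}$$

*Step 3: the term $N\chi^2$.* Apply Lemma 3.3 to $\chi(x,\cdot+\psi)$, multiply by $2\delta^2\Pi(\psi)^2\cos^2\psi$, and average in $\psi$. We obtain
$$\int\langle\nabla w\cdot\nabla(N\chi^2)\rangle\le\int\langle\mathcal N(\sqrt J\,\nabla_\delta\chi)\rangle,$$
where, with $\psi=\theta-\theta'$,
$$\mathcal N(v)=\frac1J\int2\delta^2\Pi(\psi)^2\cos^2\psi\,\big(v_1\cos\psi-\delta^{-1}v_2\sin\psi\big)^2dF_x(\theta').$$
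This nonnegative quadratic form has trace $2D/J\le2/(1-\delta^2)$, and $\mathcal N(1,0)\le N/J$. By (4.3),
$$\sqrt J\,\nabla_\delta\chi=U-\tfrac12V-\tfrac12(\tau\phi w_e,0)+O\big(\delta|V|+\delta\phi|\nabla w|\big).$$
Hence $\mathcal N(\sqrt J\nabla_\delta\chi)\le\frac94|U-\frac12V|^2+\mathcal E$ for small $\delta$. Add this estimate to (4.6), with $\delta$ so small that the terms $C\delta|V|^2$ total at most $|V|^2/10$. The result follows from
$$2U\cdot V-\tfrac9{10}|V|^2+\tfrac94|U-\tfrac12V|^2=\tfrac94|U|^2-\tfrac14U\cdot V-\tfrac{27}{80}|V|^2\le\tfrac52|U|^2.\qquad\square$$

### 4.2 Almost monotonicity of the means

We apply Proposition 4.1 to a test function which is nearly constant along straight lines, and whose angular mean is a truncated Green function.

**Proposition 4.2.** *There is an absolute constant $\beta\in(0,1/4)$ with the following property. Let $Q$ be a $G$-equilibrium in $B^0$ for a model law, with $[\xi^2]_t\le K$ on $[0,3L]$. If $L\ge C(G,K)$, then*
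$$[\xi^2]_{t_2}\le[\xi^2]_{t_1}+C(G,K)L^{-\beta}\qquad\text{for }2L\le t_1\le t_2\le3L.$$

*Proof.* By (3.1), $\int_{B^{L/2}}|\nabla\xi|^2\le C/L$. By (3.2), $[\xi^2]_t\le Ct/L$ for $t\ge L$. Apply (3.6) with a logarithmic cutoff between $L/2$ and $L$. Since $m''$ vanishes for small $\xi$, we get, for every $\theta$,
$$\|\nabla(\xi R)\|_{L^2(B^L)}+\|\nabla(m''/J^2)\|_{L^2(B^L)}\le C\delta^{-k}L^{-1/2},\tag{4.7}$$
where $k\ge1$ is an absolute constant. Set $\beta=1/(32k)$. We will choose $\delta\in[L^{-4\beta},L^{-2\beta}]$.

*Step 1: the test function.* Write $t=\log(1/|x|)$ and $\psi=\theta-\arg x$. Let $\eta(t)$ be $0$ for $t\le L$, $1$ for $t\ge2L$, and affine in between. Let $\Psi\in C^1$ vanish for $t\le t_1$ and satisfy
$$\Psi''=2e^{-2(t-t_1)}\mathbf 1_{t>t_1}-2e^{-2(t-t_2)}\mathbf 1_{t>t_2}.$$
Then $0\le\Psi'\le1$, $0\le\Psi\le L$, and $\Psi'\le e^{-2(t-t_2)}$ for $t\ge t_2$. Define
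$$\omega=\tfrac12\log\Pi-\langle\tfrac12\log\Pi\rangle,\qquad W_0=\sqrt L+\Psi(t),\qquad W=W_0+\Psi'(t)\omega(\psi).$$
As $|\omega|\le\log(1/\delta)$, the ratio $W/W_0$ is uniformly close to $1$ for large $L$. Take $\varphi=\eta\sqrt W$. Then $\phi=\xi\varphi$ is admissible.

We have $\langle\omega^2\rangle\le C$, $\omega'^2\le\Pi\le\delta^{-2}$ and $\langle\Pi\rangle=1/\delta$. The function $\omega$ was chosen so that $\cos\psi+\omega'\sin\psi=\delta^2\Pi\cos\psi$. This gives
$$W_e=-\frac{\cos\psi}{|x|}\big(\delta^2\Pi\,\Psi'+\omega\Psi''\big),\qquad\langle W_e^2+\delta^2|\nabla W|^2\rangle\le\frac C{|x|^2}\big(\delta\Psi'^2+\Psi''^2\big).$$
Summing over annuli, and using $W_0\ge\sqrt L+t-t_1-\frac12$ on $[t_1,t_2]$, we find
$$\int\xi^2\langle|\nabla_\delta\varphi|^2\rangle\le C\big(L^{-1/2}+\delta\log L+\delta^{-1}L^{-3/2}\big)\le CL^{-\beta}.\tag{4.8}$$
The first term comes from $\nabla\eta$ and $\Psi''$, the second from $\Psi'$, and the third from $|\nabla\xi|^2\varphi_\theta^2$.

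*Step 2: the left-hand side of Proposition 4.1.* Put $E=\int\eta^2W_0|\nabla\xi|^2$. Since $\langle\varphi^2\rangle=\sqrt L\,\eta^2+\Psi$ and $\Delta\Psi=\Psi''/|x|^2$,
$$\int\langle\nabla w\cdot\nabla\phi^2\rangle=2E+\frac12\int\nabla\xi^2\cdot\nabla\langle\varphi^2\rangle=2E+\pi\big([\xi^2]_{t_2}-[\xi^2]_{t_1}\big)+O(L^{-1/2}).$$

*Step 3: the right-hand side.* We have
$$\tfrac52|\nabla_\delta\phi|^2\le3\varphi^2(\xi_e^2+\delta^2\xi_\perp^2)+15\xi^2|\nabla_\delta\varphi|^2.$$
As $\langle\xi_e^2\rangle=\frac12|\nabla\xi|^2$, (4.8) shows that this contributes at most $\frac74E+CL^{-\beta}$.

By (4.1), $N/J^2=\delta\,\partial_\delta(1/J)$, so $\int (N/J^2)\,d\delta/\delta\le C$ at each $(x,\theta)$. The weight in $E$ does not depend on $\delta$. We can thus choose $\delta\in[L^{-4\beta},L^{-2\beta}]$ such that
$$\int\langle N/J^2\rangle\,\eta^2W_0|\nabla\xi|^2\le CE/\log L.$$
For large $L$, the second term in Proposition 4.1 then contributes at most $E/4$.

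For the last term we use Wente's inequality [21]: on a disc, for $\Phi\in H_0^1\cap L^\infty$ and $u,v\in H^1$,
$$\Big|\int\Phi\{u,v\}\Big|\le C\|\nabla\Phi\|_2\|\nabla u\|_2\|\nabla v\|_2.$$
Here $\xi^2\{w,R\}=\{\xi,\xi R\}$ and $\Phi=\varphi^2m''/J^2$. We have $\varphi^2\le CL$ and $\|\nabla\varphi^2\|_2\le C\sqrt L/\delta$, so (4.7) gives $\|\nabla\Phi\|_2\le C\delta^{-k}\sqrt L$. The last term is therefore at most $C\delta^{-2k}L^{-1/2}\le CL^{-1/4}$.

The terms in $E$ cancel, and the result follows. □

## 5 Proof of the main results

In sections 5.1 and 5.2, the law needs to have the form (2.1) only in the disc under consideration. Constants depend on $\alpha$, $\kappa$ and a bound $K$ for $\|\xi_0\|_{C^{0,\kappa}}$, $\|a\|_{C^{0,\kappa}}$, $1/a$ and, when it is assumed, the constant in (2.4). We write $\zeta=i^{q/2}$.

### 5.1 Removing sources and destinations

**Lemma 5.1.** *Let $Q$ be an equilibrium, and let $B=B(x_0,r)$ with $r$ small and (2.1) valid in $3B\subset\Omega$. Let $Q'$ be the restriction of $Q$ to the paths having an endpoint in $B$. Let $j\in L^q(3B)$ be the intensity in $3B$ of any strategy with the same plan as $Q'$. Then there is a $g(x_0,\cdot)$-equilibrium $Q_1$ in $B$ such that $\zeta_1=i_{Q_1}^{q/2}$ satisfies, for all $\varepsilon\in(0,1)$,*
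$$[\,|\zeta-\zeta_1|^2]_B\le C(\varepsilon+r^\kappa)[1+i^q]_{3B}+C\varepsilon^{-C}[j^q]_{3B}.$$

*Proof.* Let $i'=i_{Q'}$. We first estimate $\int_B\xi i'$. Couple each path $\sigma$ of $Q'$ with a path $\tilde\sigma$ of the other strategy having the same endpoints. Up to reversal, $\sigma(0)\in B$.

If $\tilde\sigma$ stays in $3B$, replace $\sigma$ by $\tilde\sigma$. The remaining pairs have mass at most $(2r)^{-1}\int_{3B}j$. For them, choose $y_0$ uniformly on the initial arc of $\tilde\sigma$ of length $r$. Choose $y_1$ uniformly

- on the final arc of $\tilde\sigma$ of length $r$, if $\sigma(1)\in2B$;
- on the arc of $\sigma$ of length $r$ following its last visit to $\overline B$, otherwise.

The new path follows $\tilde\sigma$ up to $y_0$, goes to $y_1$ by a broken line through a uniform point of $B$, and ends along the path on which $y_1$ was chosen.

In all cases the whole of $\sigma\cap B$ is removed, and the added pieces lie in $3B$. The distributions of $y_0$ and $y_1$ add up to $u\,dx/r$, where $u\le2j+i$ and $\int u\le\int_{3B}j$. By (2.3) and (2.2),
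$$\int_B\xi i'\le C\int_{3B}\xi\,\big(j+r^{-1}u*|x|^{-1}\big).$$
Use normalized norms on $3B$. By Young's convolution inequality, the $L^q$ norm of $r^{-1}u*|x|^{-1}$ is at most $C\|u\|_{q_1}$ for some $q_1\in(1,q)$. By interpolation, this is at most $C\|j\|_q^\nu(\|j\|_q+\|i\|_q)^{1-\nu}$ for some $\nu>0$. Since $\xi\le C(1+i^\alpha)$, we obtain
$$[\xi i']_B\le\varepsilon[1+i^q]_{3B}+C\varepsilon^{-C}[j^q]_{3B}.\tag{5.1}$$

Let $Q_1$ be an equilibrium for the plan of $Q-Q'$, with law $G=g(x_0,\cdot)$ in $B$ and $g(x,\cdot+i'(x))$ outside. Denote its intensity and metric by $i_1$ and $\xi_1$. Test (2.2) for $Q$ with $Q_1+Q'$, and for $Q_1$ with $Q-Q'$. The sum gives $\int(\xi-\xi_1)(i-i'-i_1)\le0$. The integrand is nonnegative outside $B$, so
$$\int_B(\xi-\xi_1)(i-i_1)\le\int_B\xi i'.$$
In $B$ we have $(G(i)-G(i_1))(i-i_1)\ge c|\zeta-\zeta_1|^2$ and
$$|\xi-G(i)|\,|i-i_1|\le Cr^\kappa\big(1+i^q+|\zeta-\zeta_1|^2\big).$$
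For small $r$, the result follows from (5.1). □

### 5.2 Boundedness

Put $A(t)=[\zeta^2]_t^{1/2}$.

**Proposition 5.2.** *Assume (2.1) and (2.4) in $B^0$, and let $0<\lambda\le1$. There are $c,C>0$, depending also on $\lambda$, with the following property. If $T\ge C$, $A\le1$ on $[T/2,T]$ and $A(T)\ge\lambda$, then*
$$A(t)\le A(T)+CT^{-\beta}\qquad\text{for }T\le t\le(1+c)T.$$

*Proof.* We reduce to a model law by two comparisons, each with an exponentially small error.

*Step 1: a power law without sources.* Let $B=B^{(1-2c_1)T}$ have radius $r$, with $c_1$ small. We route the plan of $Q'$ as follows. Join each endpoint lying in $4B$ to a uniform point of $\partial(5B)$ by a segment, and complete the path outside $3B$. By (2.4), the intensity in $3B$ satisfies
$$j\le C\int_{4B}\frac{d\mu(x)}{|\cdot-x|}\le Cr^\kappa.$$
Lemma 5.1, with $\varepsilon$ a small power of $r$, gives $[|\zeta-\zeta_1|^2]_B\le Cr^{\kappa'}$ for some $\kappa'>0$. Thus, if $c_1$ is small enough, $[|\zeta-\zeta_1|^2]_t$ is exponentially small in $T$ for $|t-T|\le2c_1T$. By (3.1),
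$$\int_{B^{(1-c_1)T}}|\nabla\zeta_1|^2\le C/T.\tag{5.2}$$
Put $L=cT$ with $c<c_1/2$. By (3.2), for $c$ small and $T$ large,
$$A(t)=[\zeta_1]_t+O(T^{-1/2}),\qquad\lambda/2\le[\zeta_1]_t\le2\qquad\text{on }[T-2L,T+L].\tag{5.3}$$

*Step 2: a model law.* Let $G$ be the power law of $Q_1$. Choose a model law $G_2$, with bounds depending only on the data and $\lambda$, which equals $G$ when $\lambda/4\le i^{q/2}\le3$. Let $B'=B^{T-2L}$. By (5.2) and Trudinger's inequality,
$$\big[\exp\big(c'T|\zeta_1-[\zeta_1]_{B'}|^2\big)\big]_{B'}\le C.$$
Together with (5.3), this gives
$$[\,|G(i_1)-G_2(i_1)|^2]_{B'}\le Ce^{-c_2T},\tag{5.4}$$
where $c_2>0$ does not depend on $c$.

In the problem solved by $Q_1$, replace $G$ by $G_2$ in $B'$. The strategy $Q_1$ still has finite cost, by (5.2). Let $Q_2$ be an equilibrium of the new problem, with intensity $i_2$ and metric $\xi_2$. Then $\int\xi_2(i_1-i_2)\ge0$.

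We also have $\int\xi_1(i_2-i_1)\ge0$. For $q\le2$ this is (2.2). For $q>2$, first move the paths of $Q_2$ by the random map $\mathrm{id}+\varepsilon\eta Z$, where $\eta\in C_c^\infty(B^{(1-c_1)T})$ equals $1$ near $\overline{B'}$. The new intensity is in $L^q$, and converges weakly in $L^2$ to $i_2$ as $\varepsilon\to0$. Since $\xi_1\in L^2$ on the support of $\eta$, we can pass to the limit in (2.2).

Add the two inequalities and discard the nonnegative contribution from outside $B'$:
$$\int_{B'}(G_2(i_2)-G_2(i_1))(i_2-i_1)\le\int_{B'}(G(i_1)-G_2(i_1))(i_2-i_1).$$
As $G_2'$ is bounded above and below, (5.4) yields $[|\xi_2-G(i_1)|^2]_{B'}\le Ce^{-c_2T}$. Fix $c<c_2/12$. Then, by (5.2) and (5.3),
$$[\xi_2^2]_t^{1/2}=G\big(A(t)^{2/q}\big)+O(T^{-1/2})\qquad\text{on }[T-2L,T+L].$$
Apply Proposition 4.2 to $Q_2$, after rescaling $B'$ to the unit disc. The result follows because $A\mapsto G(A^{2/q})^2$ has derivative bounded below on $[\lambda/4,3]$. □

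*Proof of the local part of Theorem 2.4.* The hypotheses are preserved, with the same $K$, when a small disc is rescaled to $B^0$ keeping the values of $i$. They are also preserved when $Q$ is divided by a number $\Lambda\ge1$ and $\xi_0$ by $\Lambda^\alpha$.

Let $S(T)=\max(1,\max_{[0,T]}A)$, with $T$ large. Suppose that $A$ exceeds $S(T)$ somewhere in $[T,(1+c)T]$. Divide $Q$ by $S(T)^{2/q}$, and apply Proposition 5.2 with $\lambda=1$ at the first time $t\geq T$ at which $A(t)=S(T)$. In all cases we get
$$S((1+c)T)\le(1+CT^{-\beta})S(T).$$
The product of these factors along a geometric sequence converges, so $\sup A\le C(1+A(0))$. Varying the centre, we obtain
$$\|i^q\|_{L^\infty(B)}\le C[1+i^q]_{2B}\tag{5.5}$$
for every disc $B$ of radius at most $1$ such that (2.1) and (2.4) hold in $2B$.

We can now normalize so that $A\le1$ for all centres near a given point. The same first time argument, summed along a geometric sequence, gives
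$$\max(A(t),\lambda)\le\max(A(T),\lambda)+C_\lambda T^{-\beta},\qquad t\ge T\ge C_\lambda.$$
Hence $A(\infty)=\lim_{t\to\infty} A(t)$ exists at every centre. Moreover $\max(A(\infty),\lambda)$ is the infimum over $T$ of the right-hand sides, which are continuous functions of the centre. Letting $\lambda\to0$ shows that $A(\infty)^{2/q}$ is an upper semicontinuous representative of $i$. □

### 5.3 Global estimates

Let $\Omega$ be regular. We remove the boundary by reflection. If $\Omega$ is a rectangle, let $\Sigma$ be the flat torus made of $n=4$ reflected copies. Otherwise, let $\Sigma$ consist of $n=2$ copies glued along the boundary.

Put a copy of $Q$ on each sheet. The resulting strategy is an equilibrium on $\Sigma$. Indeed, let a competitor have intensities $j_1,\dots,j_n$ on the sheets. Folding it onto $\overline\Omega$ and dividing by $n$ gives a strategy with plan $\gamma$, and $\sum H(x,j_k)\ge nH(x,\frac1n\sum j_k)$.

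The surface $\Sigma$ has finitely many charts in which the length element is $h(x)|dx|$, with $h>0$ of class $C^{0,\kappa}$. Near a $C^{1,\kappa}$ boundary these come from the Riemann map and its reflection, by the Kellogg–Warschawski theorem. In such a chart the Euclidean intensity is $hi$, and the law has the form (2.1) with coefficients $h\xi_0$ and $h^{1-\alpha}a$. The arguments of sections 5.1 and 5.2 use the Euclidean structure only in a small disc. They therefore apply at every point of $\Sigma$.

*End of the proof of Theorem 2.4.* Condition (2.4) bounds $I_\gamma$. Theorem 2.2 and minimality then bound $\|i\|_{L^q}$, and we apply (5.5) on a finite cover of $\Sigma$. □

*Proof of Theorem 2.3.* Let $j=i_{\tilde Q}$, extended to $\Sigma$ by reflection. Minimality gives $\|i\|_q\le C(1+\|j\|_q)$, so we may assume that $p:=s/q>1$. We follow the comparison method of [8], in the form given in [1].

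Let $B$ be a small disc in a chart. Apply Lemma 5.1 on $2B$, using the paths of $\tilde Q$ with an endpoint in $2B$. The strategy $Q_1$ has no endpoints in $2B$, so (5.5) applies to it. Hence, almost everywhere in $B$,
$$i^q\le2\zeta_1^2+2|\zeta-\zeta_1|^2\le C\big[1+i^q+|\zeta-\zeta_1|^2\big]_{2B}+2|\zeta-\zeta_1|^2.$$
Passing to metric balls of $\Sigma$, we find constants $C_0,k\ge1$ with the following property. For every $\varepsilon>0$ there are $r_\varepsilon$ and $C_\varepsilon$ such that all balls $B$ of radius at most $r_\varepsilon$ satisfy
$$\big[(i^q-C_0[E]_{kB})_+\big]_B\le\varepsilon[E]_{kB},\qquad\text{where }E=i^q+C_\varepsilon(1+j^q).\tag{5.6}$$

Choose $\lambda_0=C'_\varepsilon\int E$ larger than the mean of $E$ on every ball of radius at least $r_\varepsilon/5$. Let $\lambda>\lambda_0$. Almost every point where $i^q>\lambda$ is the centre of a largest ball on which $E$ has mean $\lambda$. On larger concentric balls the mean is at most $\lambda$. By Vitali's lemma, we can select disjoint such balls $B_l$ so that the $5B_l$ cover these points. By (5.6),
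$$\int(i^q-C_0\lambda)_+\le C\varepsilon\lambda\sum_l|B_l|\le2C\varepsilon\int(E-\lambda/2)_+.$$
Consequently
$$\int(i^q-C_0\lambda)_+\le2C\varepsilon\int(i^q-\lambda/4)_++2C\varepsilon\int\big(C_\varepsilon(1+j^q)-\lambda/4\big)_+.$$
Multiply by $\lambda^{p-2}$ and integrate over $(\lambda_0,\Lambda)$. Fix $\varepsilon$ so that $2C\varepsilon(4C_0)^{p-1}\le\frac12$. The first term on the right can then be absorbed, up to an error $C\lambda_0^p$. Let $\Lambda\to\infty$ and use
$$\int_0^\infty\lambda^{p-2}(v-\lambda)_+\,d\lambda=\frac{v^p}{p(p-1)}.$$
We obtain $\int i^s\le C\lambda_0^p+C\int(1+j^s)\le C\int(1+j^s)$.

If $\xi_0=0$, multiples of equilibria are equilibria. Multiplying $Q$ and $\tilde Q$ by a number tending to infinity then removes the term $1$. The last assertion follows from Theorem 2.2. □

## 6 Examples

Let $\Omega$ be the unit disc and $g(x,i)=i$. Both examples use the following criterion. Let $\xi\in L^2$ be positive almost everywhere, and suppose that $\int\xi\,i_{\tilde Q}\ge\int\xi^2$ for all $\tilde Q\in\mathcal Q^2(\gamma)$. Then any strategy with plan $\gamma$ and $i_Q\le\xi$ satisfies $i_Q=\xi$, and it is an equilibrium by (2.2).

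**Example 6.1.** *Theorem 2.3 fails for $s=\infty$, and Theorem 2.4 fails if (2.4) is weakened to $\mu(B(x,r))\le Kr$.*

Let $u=x_1(1-\log|x|)$. Then $\Delta u=-2x_1/|x|^2$, and the normal derivative of $u$ vanishes on $\partial\Omega$. Let $\gamma$ send the density $(\Delta u)_+$ to its mirror image by $(x_1,x_2)\mapsto(-x_1,x_2)$.

On the left half-disc, $\nabla u$ carries $(\Delta u)_+$ to the vertical diameter. By the decomposition of a flow into paths [17, Section 4.2.3], some strategy does the same with intensity at most $|\nabla u|$. Prolonging each path by its mirror image gives a strategy $Q$ with plan $\gamma$ and $i_Q\le|\nabla u|$. Every $\tilde Q\in\mathcal Q^2(\gamma)$ satisfies
$$\int|\nabla u|\,i_{\tilde Q}\ge\int(u(y)-u(x))\,d\gamma=\int|\nabla u|^2.$$
The equilibrium intensity is therefore $|\nabla u|$, which is unbounded. Yet $\mu(B(x,r))\le Cr$, and routing along circles centred at the origin gives an intensity at most $4$.

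**Example 6.2.** *The traffic can be discontinuous almost everywhere although $\mu(\Omega)=0$.*

Let $(x_k)_{k\ge1}$ be dense in $\Omega$, and put
$$\xi_n=\prod_k\big(|x-x_k|^2+1/n\big)^{2^{-k-1}}\ \downarrow\ \xi=\prod_k|x-x_k|^{2^{-k}}.$$
The metric $\xi_n|dx|$ has nonpositive curvature and strictly convex boundary, so all its geodesics are minimizing. By Santaló's formula, a multiple $Q_n$ of the Liouville measure on maximal geodesics has intensity $\xi_n$. The masses of the $Q_n$ are bounded. A subsequence converges to a strategy $Q$ with $i_Q\le\xi$, whose plan $\gamma=\lim\gamma_n$ is carried by $\partial\Omega\times\partial\Omega$.

The distances $c_n$ of these metrics are equi-Lipschitz and decrease uniformly to some $c$. For $\tilde Q\in\mathcal Q^2(\gamma)$,
$$\int\xi\,i_{\tilde Q}=\lim\int\xi_ni_{\tilde Q}\ge\int c\,d\gamma=\lim\int c_n\,d\gamma_n=\int\xi^2.$$
Hence $Q$ is an equilibrium with intensity $\xi$. This function is positive almost everywhere, but its essential infimum on every disc is zero. Every representative of it is therefore discontinuous almost everywhere.
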